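# The Limits of Implicitly Guided Design: Cap your Matches to Find the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

PropEn (Tagasovska et al., 2024) improves designs by training on matched pairs: two designs within squared distance $\Delta_x$, of which the second is better by at most a cap $\Delta_y$. We determine how much any method can learn from such pairs. We assume fixed dimension $m$, exact labels, $n$ independent designs with density bounded above and below on a cube, a property with $s$ bounded derivatives, and $\Delta_x\le1$. For properties with gradient bounded away from zero, we find the minimax rate for the gradient direction at a random seed, for all thresholds (up to sign when the cap is very small). The exact minimizer of PropEn's squared loss can be polynomially slower than the best rate. For $1$-strongly concave properties with $s\ge3$, we find the minimax regret of the final design, up to logarithms, whenever $\Delta_y/\Delta_x$ stays away from $1/2$. The rate can jump at that ratio. For $m\ge3$ and fixed thresholds with $\Delta_y<\Delta_x/2$, matched pairs yield polynomially better designs than the complete ranking of the data. If also $s\le m$, they are as good as the numerical labels, up to logarithms.

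## 1 Introduction

Measurements are the main cost of a design campaign, so a method for guided design should be judged by what it extracts from a given number of them. Tagasovska, Gligorijević, Cho and Loukas [1] proposed to pair each measured design with its slightly better neighbours, and to train a network that maps the first member of a pair to the second. Their method, PropEn, turns $n$ measurements into as many as order $n^2$ training examples. They show that, with unlimited and locally uniform data, the learned step approximates the gradient direction of the property.

This leaves the value of the pairs undetermined. They are numerous, but they are strongly dependent and no longer carry the labels. Their number is also governed by two thresholds whose statistical effect is unknown. In particular, the cap on the improvement appears to do nothing except delete pairs.

We prove lower bounds for every learner that sees the designs and the matched pairs, whatever its architecture, loss or number of iterations. We then show that the bounds are attained. The information lies in pairs whose property difference is close to an end of the window $(0,\Delta_y]$. Pairs at the lower end reveal level sets. Pairs at the upper end tie the neighbourhood of the optimum, where data are scarce, to a lower level set, where they are plentiful. This is why a cap can help.

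Under the assumptions of Section 2, the contributions are:

- We quantify when dependent pairs behave like $n^2$ independent observations (Section 2.1).
- We determine the minimax rate for the gradient direction in terms of $n$, $\Delta_x$ and $\Delta_y$, with no logarithmic gap, and show that exact matched reconstruction can fall short of it (Section 2.2).
- We determine the minimax regret, up to logarithms, on both sides of the critical ratio $\Delta_y/\Delta_x=1/2$ (Section 2.3).
- We derive the consequences for the choice of thresholds (Section 3).

## 2 What a matched dataset reveals

**Problem setup.** Fix integers $m,s\ge2$ and let $\Omega=[-3,3]^m$ and $S=[-1,1]^m$. The designs $x_1,\dots,x_n$, with $n\ge 3$, are drawn independently from a density $p$ on $\Omega$ that is bounded above and below by positive constants. For a property $g$ and thresholds $\Delta_x=r^2\in(0,1]$ and $\Delta_y\in(0,\infty]$, the matched dataset of [1] is
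$$\mathcal M=\{(x_i,x_j):\ \|x_j-x_i\|^2\le\Delta_x,\ \ g(x_j)-g(x_i)\in(0,\Delta_y]\}.$$
A *learner* is any procedure, possibly randomized, that sees the designs, the thresholds and $\mathcal M$. This includes the x2x variants of PropEn, with or without the mix regularizer.

Let $\|g\|_s=\max_{|\alpha|\le s}\sup_\Omega|\partial^\alpha g|$ and fix $L\ge10m$. We use one class of $C^s$ properties for gradient estimation and one for optimization:
$$\mathcal G=\{g:\|g\|_s\le L,\ \|\nabla g\|\ge1\text{ on }\Omega\},$$
$$\mathcal C=\{g:\|g\|_s\le L,\ \nabla^2g\preceq-\mathrm{Id}\text{ on }\Omega,\ \text{the maximizer }x^*\text{ lies in }S\}.$$
Positive constants $c,C$ may change between occurrences. They depend only on $m,s,L$, the bounds on $p$, and the parameter $\gamma$ of Theorem 2. All our rates are rates in probability.

The upper bounds use one estimator. Call $\hat g$ *consistent* if it belongs to the relevant class, takes distinct values on the designs, and generates the observed $\mathcal M$. Almost surely, every member of the class close enough to $g$ is consistent. The first consistent member of a fixed countable dense subset is therefore a measurable choice, and $\hat g$ denotes this choice.

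### 2.1 Count the informative matches

A smooth bump of width $h$ can have height of order $h^s$ and slope of order $h^{s-1}$. On a pair at distance at most $r$, it changes the property difference by at most order
$$\eta(h)=(r\wedge h)\,h^{s-1},$$
where $\wedge$ denotes the minimum. The bump can be detected only if it pushes some pair into or out of $\mathcal M$. The following lemma says when the sample contains such a pair. We write $|A|$ for Lebesgue measure.

**Lemma 1.** Let $A\subseteq\Omega\times\Omega$ be measurable. Suppose that each section of $A$, obtained by fixing either point, has volume at most $b$. Then
$$\mathbb P\big((x_i,x_j)\notin A\text{ for all }i\ne j\big)\le2\exp\big(-c\,|A|\min\{n^2,\ n/b\}\big).$$

The proof is in Appendix A.2. Thus pairs act like $n^2$ independent draws until a single design has more than one relevant partner.

### 2.2 Recover the gradient

Let $u_g=\nabla g/\|\nabla g\|$, and let the seed $x_0$ be uniform on $S$ and independent of the data. For unit vectors put $d(u,u')=\min_\pm\|u\pm u'\|$. Define
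$$I(h)=\min\big\{nh^m,\ \ n^2h^mr^{m-1}(\eta(h)\wedge\Delta_y)\big\}.$$
Let $h_\nabla$ be the solution of $I(h)=1$, or $1$ if that is smaller. Explicitly,
$$h_\nabla=1\wedge\max\Big\{n^{-\frac1m},\ (n^2r^{m-1})^{-\frac1{m+s}},\ (n^2r^m)^{-\frac1{m+s-1}},\ (n^2r^{m-1}\Delta_y)^{-\frac1m}\Big\}.$$

**Theorem 1.** The minimax error on $\mathcal G$ has order $h_\nabla^{s-1}$, in the following sense.

(a) For every learner $\hat u$ there is $g\in\mathcal G$ such that $d(\hat u(x_0),u_g(x_0))\ge c\,h_\nabla^{s-1}$ with probability at least $1/3$.

(b) For every $g\in\mathcal G$ and $\lambda\ge1$, with probability at least $1-C\lambda^{-m}$,
$$d(u_{\hat g}(x_0),u_g(x_0))\le C(\lambda h_\nabla)^{s-1}.$$
If $\Delta_y\ge C\eta(\lambda h_\nabla)$, the same statement holds for the signed error $\|u_{\hat g}(x_0)-u_g(x_0)\|$.

The proof is in Appendix A.3.

**Remark 1.** The cap can be lowered to order $\eta(h_\nabla)$ without changing the rate. For the gradient, pairs that are almost tied are enough.

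We now compare with PropEn itself. Add the seed to the data, so that it receives its own matches. The unrestricted minimizer of the squared matched reconstruction loss moves the seed towards the mean of these matches, and the mix regularizer only shortens the step [1, Theorem 3]. Let $\bar u$ be the direction of this step.

**Proposition 1.** There are a linear $g\in\mathcal G$ and a smooth positive density $p$ with the following property. For all $\Delta_x\le1$ and all $\Delta_y$, with probability at least $c$, either the seed has no match or $d(\bar u,u_g(x_0))\ge c\,n^{-1/(m+2)}$.

The proof is in Appendix A.4. With $\Delta_x=\Delta_y=1$, Theorem 1 already gives $n^{-1/m}$ for $s=2$, and its exponent tends to $2$ as $s$ grows.

### 2.3 Locate the best design

For $g\in\mathcal C$, the *regret* of a candidate $\hat x\in\Omega$ is $g(x^*)-g(\hat x)$. A design near $x^*$ can be nearly tied only with other designs near $x^*$. However, it can differ by nearly $\Delta_y$ from designs on a much larger level set. That level set lies within distance $\sqrt{2\Delta_y}$ of $x^*$, so it is within matching range when $\Delta_y<\Delta_x/2$. Accordingly, define $J(h)=\min\{nh^m,\ n^2V(h)\}$, where
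$$V(h)=\begin{cases}\Delta_y^{m/2-1}\,h^{m+s}&\text{if }h^2\le\Delta_y<\Delta_x/2,\\[2pt] V_0(h):=h^{m-1}(r\wedge h)^{m-1}(\eta(h)\wedge\Delta_y)&\text{otherwise.}\end{cases}$$
The two expressions agree when $h^2=\Delta_y<\Delta_x/2$, and $J(h)/h$ is nondecreasing. Let $h_\star$ be the solution of $J(h)=1$, or $1$ if that is smaller.

**Theorem 2.** Let $s\ge3$ and $\gamma\in(0,1/2)$, and suppose that $|\Delta_y/\Delta_x-1/2|\ge\gamma$.

(a) For every learner there is $g\in\mathcal C$ on which its regret is at least $c\,h_\star^{2s-2}$ with probability at least $1/3$.

(b) Suppose that $h_\star^2\le\Delta_y<\Delta_x/2$. For every $g\in\mathcal C$, the maximizer of $\hat g$ has regret at most $C(h_\star\log^6n)^{2s-2}$ with probability at least $1-C/n$.

(c) In all other cases, for every $g\in\mathcal C$ and $\lambda\ge1$, the maximizer of $\hat g$ has regret at most $C(\lambda h_\star)^{2s-2}$ with probability at least $1-Ce^{-c\lambda}$.

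The proof is in Appendix A.5.

**Remark 2.** Both lower bounds extend to two other kinds of data. For a learner that sees the complete ranking of the designs, they hold with $r=1$ and $\Delta_y=\infty$ in the formulas. For a learner that sees the numerical labels, such as the xy2xy variants of PropEn, they hold with $n^{-1/m}$ in place of $h_\nabla$ and $h_\star$. We verify this at the end of each lower-bound proof.

## 3 Consequences for the thresholds

Put $\nu=(s-1)\min\{\frac1m,\frac2{m+s}\}$. The table evaluates the theorems at $\Delta_x=1$ and fixed $\Delta_y$. The last column assumes $s\ge3$.

| Data available | Gradient error on $\mathcal G$ | Regret on $\mathcal C$ |
|---|---|---|
| Complete ranking | $n^{-\nu}$ | $n^{-4(s-1)/(2m+s-2)}$ |
| Matches, $\Delta_y>1/2$ | $n^{-\nu}$ | $n^{-4(s-1)/(2m+s-2)}$ |
| Matches, $\Delta_y<1/2$ | $n^{-\nu}$ | $n^{-2\nu}$, up to logarithms |
| Numerical labels (lower bound) | $n^{-(s-1)/m}$ | $n^{-2(s-1)/m}$ |

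**Choosing the cap.** For $m,s\ge3$, the regret in the third row is polynomially smaller than in the first two. For example, when $m=s=10$, the optimal regret is $n^{-9/5}$ up to logarithms at $\Delta_y=0.49$, and $n^{-9/7}$ at $\Delta_y=0.51$. The best training design has regret of order $n^{-2/m}=n^{-1/5}$ [3]. More generally, whenever $r\ge n^{-2/(2m+s-2)}$, a cap equal to a fixed fraction of $\Delta_x$ below $1/2$ is optimal up to logarithms.

**Choosing the radius.** Without a cap, the expected number of pairs is $N\asymp n^2r^m$. Suppose $s\le m$. The formula for $h_\nabla$ shows that the gradient error reaches the lower bound for numerical labels exactly when
$$N\gtrsim n^{1+(s-1)/(m-1)}.$$
A superlinear number of uncapped pairs is thus necessary for the best rate, and pairs beyond this number do not improve it.

**Limitations.** Labels are exact, designs are continuous, and constants depend on the dimension. The theorems therefore make no numerical prediction for the experiments of [1]. The upper bounds are statistical: the estimator fits a surrogate, uses the absence of pairs in Theorem 2(b), and is not claimed to be efficiently computable. Proposition 1 concerns the unrestricted minimizer, and a network with a useful inductive bias may do better, though it remains subject to Theorem 1(a). We leave open the logarithms in Theorem 2(b), the critical ratio itself, and the sign of the gradient for very small caps.

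## 4 Related work

The guarantees in [1] concern a single step of the exact minimizer and give no rate in $n$. The generative property enhancer [2] recasts training on matched data as conditional density estimation. Our lower bounds cover any such model whose only information about the property is $\mathcal M$.

The closest result on final designs is due to Meunier et al. [3]. For uniform samples and a $C^3$ objective with a nondegenerate optimum, they show that averaging the top-ranked designs has expected regret $O(n^{-4/(m+2)})$, and they leave optimality open. On $\mathcal C$ with $s=3$, Theorem 2 shows that the optimal rate in probability from ranks is the faster $n^{-4/(m+1/2)}$. For $m\ge3$, capped matching improves this to $n^{-4/m}$ up to logarithms. Akhavan et al. [4] study passive estimation of an optimum from noisy numerical labels.

Comparisons have also been used for optimization and gradient recovery when the learner chooses its queries [5, 6, 7], and for regression together with some labels [8]. We know of no earlier minimax rate that accounts for either matching threshold.

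Several ideas used here are borrowed. Ellenberg and Jain [9] count nearly tied comparisons to find undetectable perturbations in ordinal embedding. Our lower bounds combine that idea with standard bump constructions [10]. That a threshold on differences can carry more than ordinal information is familiar from the theory of just noticeable differences [11]. Lemma 1 is an inequality of Janson's type [12], for which we give a direct proof.

## 5 Conclusion

For smooth properties and exact labels, the value of a matched dataset is set by the number of pairs near the ends of the matching window. Counting them gives the optimal gradient error and, up to logarithms and away from the critical ratio, the optimal regret. The results support the premise of [1] that forming many pairs is useful, and they show that averaging matches can leave much of this benefit unused. They also show that a well-chosen cap can yield better designs than any method based on ranks alone.

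## A Deferred proofs

### A.1 Standard tools

We write $x^{(k)}$ for the $k$-th coordinate. The *increment* of $f$ on $(x,x')$ is $f(x')-f(x)$. A *sample pair* is $(x_i,x_j)$ with $i\ne j$. We abbreviate $\eta=\eta(h)$.

**(T1) Entropy [13].** For $0<\epsilon\le1$, every subset of $\{\|f\|_s\le L\}$ contains a sup-norm $\epsilon$-net of size at most $\exp(C\epsilon^{-m/s})$.

**(T2) Interpolation.** On a cube of side at least $\delta$,
$$\|\nabla f\|_\infty\le C\Big(\delta^{-1}\|f\|_\infty+\delta^{s-1}\max_{|\alpha|=s}\|\partial^\alpha f\|_\infty\Big).$$
This follows from Taylor's formula on subcubes of side $\delta$ and the equivalence of norms on polynomials of degree less than $s$.

**(T3) Remez inequality [14].** Let $P$ be a polynomial of degree less than $s$ on a unit ball $B$. If $E\subseteq B$ and $|E|\ge|B|/2$, then $\sup_B|P|\le C\sup_E|P|$. Hence $|P|\ge c\|\nabla P(0)\|$ on at least half of $B$.

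**(T4) Charts.** Suppose $g$ has $C^s$ norm at most $C$ on $B(z,c)$, and $\|\nabla g(z)\|\ge1$. Permute coordinates so that $|\partial_mg(z)|\ge m^{-1/2}$, and consider
$$x\mapsto(w,t)=\big((x^{(1)},\dots,x^{(m-1)}),\ g(x)\big).$$
Let $Z_k$ be the cube of half-side $ka$ centred at the image of $z$. By the inverse function theorem, for every small enough constant $a$ this map has a local inverse $\Phi$ on $Z_3$. The bi-Lipschitz constant and $C^s$ norm of $\Phi$ are bounded independently of $a$, and $\Phi(Z_1)\supseteq B(z,ca)$.

### A.2 Proof of Lemma 1

Since $p$ is bounded above and below, we may measure sets and sections with $p$. Let $a=(p\otimes p)(A)$, $k=\lfloor n/2\rfloor$ and $\theta=k\wedge b^{-1}$. Put
$$W_j=\bigcup_{i\le j}\{x':(x_i,x')\in A\},\qquad w_j=p(W_j).$$
The difference $w_{j+1}-w_j$ lies in $[0,b]$. Given $x_1,\dots,x_j$, its mean is $a-(p\otimes p)(A\cap(\Omega\times W_j))\ge a-bw_j$. Using $e^{-t}\le1-t/2$ on $[0,1]$, we obtain
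$$\mathbb E\big[e^{-\theta w_{j+1}}\mathbf 1\{w_{j+1}\le\tfrac a{2b}\}\big]\le e^{-\theta a/4}\,\mathbb E\big[e^{-\theta w_j}\mathbf 1\{w_j\le\tfrac a{2b}\}\big].$$
If no sample pair lies in $A$, then $x_{k+1},\dots,x_{2k}$ all miss $W_k$. This has probability at most
$$\mathbb Ee^{-kw_k}\le e^{-ka/(2b)}+e^{-k\theta a/4}\le2e^{-k\theta a/4}.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

**Lower bound.** Choose $h$ with $1/h$ an integer and $c_0h_\nabla/2\le h\le c_0h_\nabla$, for a small constant $c_0$. Then $I(h)\le c_0$. Partition $S$ into cubes $Q$ of side $h$ with centres $z_Q$. Let $\varphi$ be smooth, supported in $(-\frac12,\frac12)^m$, and equal to $v^{(2)}$ on a subcube of volume $0.9$, which we call the core. For independent uniform signs $\omega_Q$, set
$$g_\omega(x)=2x^{(1)}+\kappa h^s\sum_Q\omega_Q\,\varphi\big((x-z_Q)/h\big).$$
For a small constant $\kappa$ we have $g_\omega\in\mathcal G$ and $\partial_1g_\omega\ge1$. Moreover, on pairs within distance $r$, the increments of $g_\omega$ and $2x^{(1)}$ differ by at most $\eta$.

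Let $Q$ contain $x_0$, and obtain $\omega'$ from $\omega$ by flipping $\omega_Q$. Consider a pair matched under exactly one of $g_\omega,g_{\omega'}$. It has an endpoint in $Q$, and the other endpoint is within distance $r$ and obeys two restrictions.

- The increment of $2x^{(1)}$ is within $\eta$ of $0$ or $\Delta_y$. This leaves volume at most $Cr^{m-1}\eta$.
- The increment of $g_\omega$ or $g_{\omega'}$ lies in $(0,\Delta_y]$. This leaves volume at most $Cr^{m-1}\Delta_y$.

Union bounds over designs and over pairs show that the two matched datasets differ with probability at most $CI(h)\le0.1$.

On the rescaled core of $Q$, the two gradients are $(2,\pm\kappa h^{s-1},0,\dots,0)$. Thus, with probability at least $0.8$, the learner sees the same data while the two targets are at $d$-distance at least $ch^{s-1}$. It then errs by half this distance on one of them. Given $x_0$, the vectors $\omega$ and $\omega'$ have the same law, so the error probability averaged over $\omega$ is at least $0.4$. This proves (a).

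For Remark 2, a pair ranked differently by the two functions has an endpoint in $Q$ and its other endpoint in a slab of volume $Ch^s$. The labels differ only if $Q$ contains a design. The same argument therefore applies in both cases.

**Upper bound.** We first show that a wrong direction field reverses many near-ties. Set $D=16L\sqrt m$ and $\tau=D\eta\wedge\Delta_y$. Let $d'$ be Euclidean distance if $\Delta_y\ge D\eta$, and let $d'=d$ otherwise.

**Lemma 2.** There are constants $K,h_0$ such that, for $f,g\in\mathcal G$ and $h\le h_0$, the sets
$$B_f=\{x\in S:d'(u_f(x),u_g(x))>Kh^{s-1}\},$$
$$A_f=\{(x,x')\in\Omega^2:\|x'-x\|\le r,\ \ 0<g(x')-g(x)\le\tau,\ \ f(x')-f(x)\le-2\eta\}$$
satisfy $|A_f|\ge c\,r^{m-1}\tau|B_f|$. All sections of $A_f$ have volume at most $Cr^{m-1}\tau$.

*Proof.* Split $\Omega$ into $C$ cubes, on each of which some partial derivative of $g$ has absolute value at least $c$. Integrating in that direction gives the bound on sections.

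Cover $S$ by $C$ sets $\Phi(Z_1)$ from (T4), and take one that contains a fraction $c$ of $B_f$. Put $F=f\circ\Phi$, and let the constant $M$ bound $|\partial_tF|$. We take $a$ so small that $\partial_tF$ varies by at most $4/D$ on $Z_3$.

Fix a small constant $b\le a$. Call $(w,w',t)$ *admissible* if $(w,t),(w',t)\in Z_2$ and $\|w-w'\|\le2br$. For small $h_0$ we have $\tau\le br$. Then, for an admissible triple and $t'\in(0,\tau]$, the pair
$$\big(\Phi(w,t),\ \Phi(w',t+t')\big)\tag{1}$$
is within distance $r$ and has $g$-increment $t'$. This parametrization distorts volume by a bounded factor. We also use the identity
$$\nabla f=\partial_tF\,\nabla g+(\nabla_wF,0).\tag{2}$$
Let $E=\{(w,t)\in Z_1:\Phi(w,t)\in B_f\}$, so that $|E|\ge c|B_f|$. The constant $K$ is fixed in Case 1, and $h_0$ is then decreased so that $Kh_0^{s-1}\le1$.

*Case 1: $\|\nabla_wF\|\ge Kh^{s-1}/2$ throughout $E$.* Put $\ell=b(r\wedge h)$. Fix $(w_0,t)\in E$ and $w'\in B(w_0,br)$. Apply (T3) to the Taylor polynomial of degree $s-1$ of
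$$v\mapsto F(w_0+\ell v,t)-F(w',t).$$
Its gradient at $0$ has norm at least $bK\eta/2$, and the remainder is at most $C\ell^s\le C\eta$. For large $K$, at least half of the points $w\in B(w_0,\ell)$ therefore satisfy
$$|F(w',t)-F(w,t)|\ge(2+MD)\eta.\tag{3}$$
Integrate over $(w_0,t)$ and $w'$. A given triple $(w,w',t)$ arises only from $w_0\in B(w,\ell)$, so the admissible triples satisfying (3) have volume at least $cr^{m-1}|E|$. By symmetry in $w,w'$, the difference in (3) is negative for half of them. For those triples, the pair (1) lies in $A_f$ for all $t'\in(0,\tau]$.

*Case 2: $\|\nabla_wF\|<Kh^{s-1}/2$ at some point of $E$.* At that point, (2) and $\|\nabla f\|\ge1$ give
$$\|u_f-\operatorname{sign}(\partial_tF)\,u_g\|<Kh^{s-1},\qquad|\partial_tF|\ge\frac1{2L\sqrt m}=\frac8D.$$
Membership in $B_f$ forces $d'$ to be the signed distance and $\partial_tF$ to be negative. Hence $\tau=D\eta$, and $\partial_tF\le-4/D$ on $Z_3$. At least half of the admissible triples, a volume of at least $cr^{m-1}$, have $F(w',t)\le F(w,t)$. For these, the pair (1) lies in $A_f$ whenever $t'\in[\tau/2,\tau]$. Since $|B_f|\le2^m$, the claim follows. $\square$

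Now let $h=\lambda h_\nabla$. We may assume $h\le h_0$, since errors never exceed $2$. Then $I(h)\ge\lambda^m$.

Apply (T1) with $\epsilon=(ch)^s$ and (T2) with $\delta=ch$. This gives a fixed set of at most $\exp(Ch^{-m})$ members of $\mathcal G$, one of which, $f$, satisfies
$$\|f-\hat g\|_\infty\le h^s,\qquad\|\nabla f-\nabla\hat g\|_\infty\le h^{s-1}.$$
On pairs within distance $r$, the increments of $f$ and $\hat g$ differ by at most $2\eta$. A sample pair in $A_f$ would thus be matched and have a nonpositive $\hat g$-increment. By consistency there is no such pair.

Lemmas 1 and 2 and a union bound over the net give
$$\mathbb P(|B_f|\ge\theta)\le2\exp\big(h^{-m}(C-c\,\theta I(h))\big).$$
Hence $\mathbb E|B_f|\le C/I(h)$, and $\mathbb P(x_0\in B_f)\le C\lambda^{-m}$. Outside $B_f$ we have $d'(u_{\hat g},u_g)\le(K+2)h^{s-1}$. This proves (b). $\blacksquare$

### A.4 Proof of Proposition 1

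Take $g(x)=x^{(1)}$ and $p(x)\propto\exp(x^{(2)})$. By Markov's inequality, the number $k$ of matches of the seed is at most $Cnr^m$ with probability at least $1/2$. Given $k\ge1$, the displacements divided by $r$ are independent, with density proportional to $\exp(r\xi^{(2)})$ on
$$\{\xi:\|\xi\|\le1,\ 0<\xi^{(1)}\le b\},\qquad b=1\wedge(\Delta_y/r).$$
This set has volume at least $cb$, and its sections at fixed $\xi^{(2)}$ have volume at most $Cb$. So $\xi^{(2)}$ has bounded density, and hence variance at least $c$. The same holds under the uniform law $\mathbb E_0$ on the set. By symmetry,
$$\mathbb E\xi^{(2)}=\frac{\mathbb E_0[\xi^{(2)}\sinh(r\xi^{(2)})]}{\mathbb E_0\cosh(r\xi^{(2)})}\in[cr,Cr].$$
The average $Y$ of the $k$ second coordinates therefore satisfies $\mathbb EY^2\ge c(r^2+1/k)$ and $\mathbb EY^4\le C(r^2+1/k)^2$. By the Paley–Zygmund inequality, with probability at least $c$,
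$$Y^2\ge c\big(r^2+(nr^m)^{-1}\big)\ge c\,n^{-2/(m+2)}.$$
The average rescaled displacement has norm at most $1$, so $d(\bar u,u_g)\ge|\bar u^{(2)}|\ge|Y|$. $\blacksquare$

### A.5 Proof of Theorem 2

**Proof of (a).** Let $h=c_0h_\star$ for a small constant $c_0$, so that $J(h)\le c_0$. Let $\mu=(1+\gamma)/2$. Take a smooth $\varphi$ supported in $B(0,\delta)$ and equal to $v^{(2)}$ near $0$, and put
$$g_0(x)=-\mu\|x\|^2,\qquad g_\pm(x)=g_0(x)\pm\kappa h^s\varphi(x/h).$$
Here $\delta$ and then $\kappa$ are small constants. We have $g_\pm\in\mathcal C$, with maximizers $\pm\kappa h^{s-1}e_2/(2\mu)$. Every candidate therefore has regret at least $ch^{2s-2}$ for one of the two.

Let $A$ be the set of pairs matched under exactly one of $g_\pm$. Such a pair has an endpoint in $B(0,\delta h)$, and its $g_0$-increment is within $C\kappa\eta$ of $0$ or $\Delta_y$. We claim that $|A|\le CV(h)$.

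Suppose first that $h^2\le\Delta_y<\Delta_x/2$, so that $\eta=h^s$. Given the endpoint near the origin, the squared norm of the other lies in a bounded number of intervals of length $Ch^s$ inside $[0,C\Delta_y]$. This leaves volume at most $C\Delta_y^{m/2-1}h^s$, which proves the claim.

In the remaining cases both endpoints lie in $B(0,Ch)$. This is immediate if $\Delta_y<h^2$ or $r\le h$. Otherwise $r>h$ and $\Delta_y\ge(1/2+\gamma)r^2$, and our choice of constants gives
$$\mu(1+\delta)^2r^2+C\kappa\eta<\Delta_y.$$
The $g_0$-increment then cannot be within $C\kappa\eta$ of $\Delta_y$. It is within $C\kappa\eta$ of $0$, which again puts both endpoints in $B(0,Ch)$.

Write the pair as $(x,x+\xi)$, where $\|\xi\|\le C(r\wedge h)$. By strong concavity, the increment of each of $g_0,g_+,g_-$ decreases at rate at least $\|\xi\|$ as $x$ moves in the direction of $\xi$. The pairs for which this increment lies in a given interval of length $\tau$ thus have volume at most
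$$\int_{\|\xi\|\le C(r\wedge h)}\frac{Ch^{m-1}\tau}{\|\xi\|}\,d\xi\le Ch^{m-1}(r\wedge h)^{m-1}\tau.$$
Apply this to $g_0$ with $\tau=C\eta$, and to $g_\pm$ with $\tau=\Delta_y$. The claim follows.

The two matched datasets therefore differ with probability at most $C\min\{nh^m,n^2|A|\}\le CJ(h)\le0.1$. For one of $g_\pm$, the regret is at least $ch^{2s-2}$ with probability at least $0.45$.

For Remark 2, the complete ranking involves only the threshold $0$, so the last volume bound applies with $r=1$. The labels differ only if some design lies in $B(0,\delta h)$. $\square$

**Proof of (c).** Let $\hat x$ maximize $\hat g$. Strong concavity gives $\|\hat x-x^*\|\le\|\nabla\hat g(x^*)\|$, so
$$g(x^*)-g(\hat x)\le C\|\nabla\hat g(x^*)\|^2.\tag{4}$$
We show that near $x^*$, a consistent function is almost a function of $g$. Let $J_0(h)=\min\{nh^m,n^2V_0(h)\}$ and $g^*=g(x^*)$.

**Lemma 3.** Let $s\ge3$, $g\in\mathcal C$ and $h\le1$. With probability at least $1-Ce^{-cJ_0(h)}$, the following holds for every consistent $f$. There is a polynomial $q$, of degree less than $s$ and with coefficients bounded by $C$, such that
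$$|\partial^\alpha(f-q\circ g)|\le Ch^{s-|\alpha|}\quad\text{on }B(x^*,2h),\qquad|\alpha|\le s.$$

*Proof.* If $h$ exceeds a small constant $h_0$, take $q=0$. Assume $h\le h_0$.

*Normal form.* As in the Morse lemma, there is a polynomial map $\Psi$ with $\Psi(0)=x^*$ and
$$g(\Psi(y))=g^*-\|y\|^2+O(\|y\|^s).$$
To construct it, first normalize the Hessian by a linear map. Then, for $k=3,\dots,s-1$, remove the homogeneous Taylor term $P_k$ by substituting $y+\nabla P_k(y)/(2k)$ for $y$. This works because $y^\top\nabla P_k=kP_k$. The map $\Psi$ and its local inverse have bounded $C^s$ norms on balls of constant radius.

Let $P$ be the Taylor polynomial of degree $s-1$ of $f\circ\Psi$ at $0$. Its average over rotations has the form $q_0(\|y\|^2)$. Put $q(t)=q_0(g^*-t)$ and $e=f-q\circ g$. The Taylor polynomial of $e\circ\Psi$ is $P_0=P-q_0(\|\cdot\|^2)$, which has mean zero on every sphere about $0$. Set
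$$R(v)=P_0(hv),\qquad G(v)=h^{-2}\big(g(\Psi(hv))-g^*\big).$$
For $\|v\|\le2$, Taylor's formula gives
$$\nabla G(v)=-2v+O(h^{s-2}),\qquad\nabla_v\,e(\Psi(hv))=\nabla R(v)+O(h^s).\tag{5}$$
Define
$$T=\{(v,\theta):\tfrac12\le\|v\|\le1,\ \|\theta\|=1,\ \theta\perp v\},\qquad\|R\|_*=\max_T|\theta^\top\nabla R(v)|.$$
This is a norm on polynomials of degree less than $s$ with zero spherical means. Indeed, if it vanishes, then $R$ is constant, hence zero, on each sphere of radius in $[1/2,1]$.

*Near-ties in all tangent directions.* Fix a small constant $\delta\le1/40$, and choose $h_0$ small in terms of $\delta$. Put $\ell=\delta(1\wedge (r/h))$ and $\tau=(\eta\wedge\Delta_y)/h^2$. Since $s\ge3$, we have $\tau\le\ell h^{s-2}/\delta\le\delta\ell$.

For each $(v,\theta)$ in a fixed finite $\delta$-net of $T$, consider the pairs $(v_1,v_2)$ with
$$\|v_1-v\|\le\delta,\qquad\|v_2-v_1-\ell\theta\|\le41\delta\ell,\qquad0<G(v_2)-G(v_1)\le\tau.\tag{6}$$
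Both points lie in $B(v,4\delta)$, where $\|\nabla G+2v\|\le9\delta$ by (5). On that ball, the derivative of $G$ in the direction $-v/\|v\|$ lies in $[1/2,3]$. So all sections of the set (6) have volume at most $C\ell^{m-1}\tau$.

To bound its volume from below, write $v_2=v_1+\ell\theta+\zeta-tv/\|v\|$, with $\zeta\perp v$ and $\|\zeta\|\le\delta\ell$. At $t=0$ we have $|G(v_2)-G(v_1)|\le18\delta\ell$. As $t$ runs over $[-40\delta\ell,40\delta\ell]$, this increment covers $(0,\tau]$, and it does so on an interval of length at least $\tau/3$. The set (6) thus has volume at least $c\ell^{m-1}\tau$.

Map these sets to $\Omega^2$ by $v\mapsto\Psi(hv)$. For small $\delta$ the image pairs are within distance $r$, and their $g$-increments lie in $(0,\eta\wedge\Delta_y]$. Each image has volume at least $cV_0(h)$ and sections of volume at most $Ch^{-m}V_0(h)$. By Lemma 1, each contains a matched sample pair, except with total probability $Ce^{-cJ_0(h)}$.

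*Conclusion.* On each such pair, $f$ increases and $q\circ g$ changes by at most $C\eta$. By (5) and $h^s\ell\le\eta$,
$$R(v_2)-R(v_1)\ge-C\eta.$$
Choose the net point nearest to a point of $T$ at which $\theta^\top\nabla R(v)=-\|R\|_*$. By equivalence of norms, with a constant $C'$ independent of $\delta$,
$$R(v_2)-R(v_1)\le-\ell(1-C'\delta)\|R\|_*\le-\ell\|R\|_*/2.$$
Thus $\|R\|_*\le C\eta/\ell\le Ch^s$. The derivatives of $e\circ\Psi$ at $0$ of order $k<s$ are therefore $O(h^{s-k})$. By the chain rule, so are those of $e$ at $x^*$. Since $\|e\|_s\le C$, Taylor's formula completes the proof. $\square$

For (c), take $h=\lambda h_\star$. Regret is bounded, so we may assume $h<1$. In the cases covered by (c), $J_0(h)=J(h)\ge\lambda$. Since $\nabla g(x^*)=0$, Lemma 3 gives $\|\nabla\hat g(x^*)\|\le Ch^{s-1}$, and (4) applies. $\square$

**Proof of (b).** We may assume that $n$ is large. Let $\Lambda=\log n$ and $h=\Lambda^3h_\star$. If $h>\Lambda^{-3}$, the claimed bound is trivial. Otherwise, if $h^2>\Delta_y$, then $J_0(h)=J(h)\ge\Lambda^3$, and Lemma 3 and (4) suffice. We are left with
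$$h\le\Lambda^{-3},\qquad h^2\le\Delta_y\le(\tfrac12-\gamma)r^2,\qquad J(h)\ge\Lambda^{3m}\ge\Lambda^{2m+2}.$$
We will show that $\hat g$ has almost the correct level sets in a patch near the level $g^*-\Delta_y$. The cap then transfers this information to $x^*$.

*Step 1: rescale.* Put $\rho=\sqrt{\Delta_y}$, $\sigma=h/\rho\le1$ and $\tau=h^s/\rho^2\le\sigma^s$. Apply Lemma 3 at scale $\rho$, noting that $J_0(\rho)=J(\rho)\ge J(h)$. Except with probability $Ce^{-c\Lambda^2}$, we obtain a polynomial $q$ such that
$$G(v)=\rho^{-2}\big(g(x^*+\rho v)-g^*\big),\qquad E(v)=\rho^{-s}(\hat g-q\circ g)(x^*+\rho v)$$
both have bounded $C^s$ norm on $\|v\|\le2$. We now describe designs by their $v$-coordinates.

Fix $z$ with $G(z)=-1$. Strong concavity gives $\|z\|\le\sqrt2$ and $\|\nabla G(z)\|\ge1$. Take a chart $\Phi$ for $G$ at $z$, and write $Z_1=W\times[-1-a,-1+a]$. Let $U=[-a,a]^m$. Since $r/\rho\ge(1/2-\gamma)^{-1/2}>\sqrt2$, we can choose the constant $a$ so small that:

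- $U\cup\Phi(Z_1)$ lies in $B(0,2)$, and any two of its points are within matching distance;
- $G\ge-a/2$ on $U$.

Divide $U$, $W$ and $[-1-a,-1+a]$ into cells of side $\delta=2a/\lceil\Lambda^2/\sigma\rceil$. There are at most $n^C$ cells, because $\sigma\ge h\ge n^{-1/m}$. Also $\tau\le h\sigma\le\delta/2$.

Consider a set of pairs, in $v$-coordinates, with volume at least $ck\delta^m\tau$ and sections of volume at most $C\tau$. By Lemma 1, the probability that it contains no sample pair is at most
$$2\exp\big(-ck\delta^m\min\{n^2\rho^{2m}\tau,\ n\rho^m\}\big)=2\exp\big(-ck(\delta/\sigma)^mJ(h)\big)\le2e^{-ck\Lambda^2}.\tag{7}$$

*Step 2: learn the lower level sets.* For each cell $T$ of the $t$-interval, form a directed graph on the $k_0\asymp\delta^{1-m}$ cells of $W$. Draw an arc from the cell of $w$ to the cell of $w'$ whenever $(\Phi(w,t),\Phi(w',t'))$ is a sample pair with $t,t'\in T$ and $0<t'-t\le\tau$. Every such pair is matched.

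Let $X$ be a set of $k$ cells, with $1\le k\le k_0/2$, and let $X'$ be a set of at most $3k/2$ cells. The complement of $X'$ contains at least $k_0/4$ cells. The pairs that would create an arc from $X$ to this complement therefore have volume at least $ck\delta^m\tau$, and their sections have volume at most $C\tau$. The same holds for arcs in the opposite direction.

There are at most $e^{Ck\Lambda}$ choices of $(T,X,X')$. By (7), all the required arcs exist, except with probability $Ce^{-c\Lambda^2}$. On this event, forward and backward balls in each graph grow by a factor of at least $3/2$ per step until they contain more than half the cells. Any two cells are thus joined by a directed path of length at most $C\Lambda$.

Fix $w_0\in W$ and define
$$\psi(t)=E(\Phi(w_0,t)),\qquad F(w,t)=E(\Phi(w,t))-\psi(t),\qquad M=\sup_{Z_1}|F|.$$
By (T2) at scale $a\sigma$, we have $\|\nabla F\|_\infty\le C(M+\sigma^s)/\sigma$. So $F$ varies by at most $C(M+\sigma^s)/\Lambda^2$ on each product of a cell of $W$ with $T$.

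On the pair behind an arc, $\hat g$ increases, $q\circ g$ changes by at most $Ch^s$, and $\psi$ changes by at most $C\tau$. Hence $F$ decreases by at most $C\sigma^s$. Follow paths in both directions between the cells of $w$ and $w_0$, and use $F(w_0,t)=0$. This gives
$$M\le C\Lambda\big((M+\sigma^s)/\Lambda^2+\sigma^s\big),\qquad\text{so}\qquad M\le C\Lambda\sigma^s.\tag{8}$$

*Step 3: use the cap.* For each cell of $U$, consider pairs $(\Phi(w,t),v)$ with $v$ in the cell and $(w,t)\in Z_1$, of two types:
$$\text{(i)}\ \ G(v)-t\in(1-\tau,1],\qquad\qquad\text{(ii)}\ \ G(v)-t\in(1,1+\tau].$$
Each type has volume at least $c\delta^m\tau$, and its sections at fixed $v$ have volume at most $C\tau$. So do its sections at fixed $(w,t)$. To see this, use polar coordinates with radius $\varrho$: strong concavity gives $|\partial_\varrho G|\ge\varrho$, and so $\varrho^{m-1}d\varrho\le C|dG|$ because $m\ge2$. By (7), every cell has a sample pair of each type, except with probability $Ce^{-c\Lambda^2}$.

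Define on $U$
$$H(v)=\rho^{-s}\big[\hat g-q(g-\Delta_y)-\Delta_y\big](x^*+\rho v)-\psi(G(v)-1).$$
Its derivatives of order exactly $s$ are bounded, because the bracket has bounded $C^s$ norm as a function of $x$. Also, $\rho^{s-2}H$ is $C$-Lipschitz. This follows by writing $\hat g=q\circ g+\rho^sE$ and using $\|\nabla g\|\le C\rho$ on $B(x^*,2\rho)$.

At the first point of a pair, $\hat g$ equals $q(g^*+\rho^2t)+\rho^s(\psi(t)+F(w,t))$. For either type, $|t-(G(v)-1)|\le\tau$. By (8), the $\hat g$-increment $\Gamma$ of the pair therefore satisfies
$$\rho^{-s}(\Gamma-\Delta_y)=H(v)+O(\Lambda\sigma^s).\tag{9}$$

A pair of type (i) is matched, so consistency gives $0<\Gamma\le\Delta_y$. A pair of type (ii) is within matching distance but is matched in neither orientation. Since $\hat g$ takes distinct values on the designs, consistency gives $|\Gamma|>\Delta_y$.

By (9) and the Lipschitz bound, the increments of the two pairs belonging to one cell differ by at most $C\rho^2(\delta+\Lambda\tau)<\Delta_y$. The type (ii) increment thus exceeds $-\Delta_y$, and hence exceeds $\Delta_y$.

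It follows from (9) that every cell of $U$ contains a point where $H\le C\Lambda\sigma^s$ and a point where $H\ge-C\Lambda\sigma^s$. Let $M'=\sup_U|H|$. By (T2) at scale $a\sigma$,
$$M'\le C\Lambda\sigma^s+C(M'+\sigma^s)/\Lambda^2.$$
So $M'\le C\Lambda\sigma^s$, and (T2) gives $\|\nabla H(0)\|\le C\Lambda\sigma^{s-1}$.

Finally, $\nabla g(x^*)=0$ implies $\nabla H(0)=\rho^{1-s}\nabla\hat g(x^*)$. Therefore $\|\nabla\hat g(x^*)\|\le C\Lambda h^{s-1}$. By (4), the regret is at most $C\Lambda^2h^{2s-2}\le C(\Lambda^6h_\star)^{2s-2}$. The total failure probability is at most $Ce^{-c\Lambda^2}\le C/n$. $\blacksquare$
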